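# A singular strict saddle that attracts the spectral MRMIL conjugate gradient method at every constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Yue and Mo proposed the spectral conjugate gradient methods SRMIL and SMRMIL and proved that both satisfy $\liminf\|g_k\|=0$. More is known for gradient descent: on any $C^2$ function and for almost every step size, it avoids strict saddle points from almost every starting point. We show that no constant step size gives SMRMIL this guarantee. In each dimension $n\ge2$ we construct one coercive function, with locally Lipschitz Hessian, having a strict saddle that attracts an open set of starting points for every constant step size $\alpha>0$. The open set depends on $\alpha$, and the Hessian at the saddle is singular. The function can be taken in $C^{3,s}$ for any given $s<1$. All steps pass the Armijo test, so the example also applies to the published Armijo algorithm. The mechanism is that of an inverted pendulum with a vibrating pivot. With small steps, SRMIL escapes from the same saddle.

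**Keywords:** unconstrained optimization; spectral conjugate gradient methods; Armijo line search; strict saddle points; twist theorem

**Mathematics Subject Classification:** 65K10, 90C26, 37J40

## 1. Introduction

Conjugate gradient methods address the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

using values of $f$ and of its gradient $g=\nabla f$. In the spectral form of Birgin and Martínez [1], they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.2}$$

where $g_k=g(x_k)$. Cai, Yue and Mo [2] combined the conjugate parameters $\beta_k$ of Rivaie et al. [3, 4] with the spectral parameter $\theta_k$ of Zhang, Zhou and Li [5]. For the resulting SRMIL and SMRMIL methods they proved $\liminf\|g_k\|=0$ under the Wolfe and Armijo line searches, assuming a bounded level set and a Lipschitz gradient.

A natural next step would be to exclude strict saddles, that is, stationary points where the Hessian has a negative eigenvalue. Lee et al. [6] proved that, for a $C^2$ function with $L$-Lipschitz gradient, gradient descent with step $\alpha<1/L$ converges to a strict saddle only from a null set of starting points. O'Neill and Wright [7] obtained an analogue for the heavy-ball method. Muşat and Boumal [8] showed that, on any $C^2$ function, gradient descent has this property for almost every $\alpha>0$. They proved the same for a stabilized Armijo search with almost every first trial step.

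The known failures for gradient descent are consistent with these theorems. The examples of Schaeffer and McCalla [9] and of [8, Remark 6] use one exceptional step size, at which an open set collapses onto a null set. The example of Davis and Drusvyatskiy [10] is not $C^2$. For conjugate gradient methods, Powell's classical counterexample [11] concerns a different failure, namely cycling among nonstationary points.

This paper shows that SMRMIL can be trapped at all step sizes by a single function. The simplest instance is

$$f(u,v)=\frac{u^4}{4}+\frac b\mu\,u^6\cos\frac1u+\frac\mu4\left(\|v\|^2-1\right)^2,\qquad (u,v)\in\mathbb R\times\mathbb R^{n-1},$$

where first $b>0$ and then $\mu>0$ are chosen small. Its Hessian at the origin is $\operatorname{diag}(0,-\mu I)$. For every $\alpha>0$ there is $\eta>0$ such that SMRMIL with constant step $\alpha$ converges to the origin whenever

$$0<u_1<\eta,\qquad \|v_1\|<\sqrt\alpha\,u_1^5 .$$

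Thus neither a small step size nor a generic one yields almost sure saddle avoidance. We know of no earlier example with this property for a conjugate gradient method.

The stabilization of an unstable equilibrium by vibration goes back to Stephenson [12] and Kapitza [13]. Our tools are also classical: Moser's twist theorem [14], a twist computation of the kind made by Ortega [15], and averaging [16]. The new point is that SMRMIL contains such a pendulum, together with just enough damping to hold it for infinitely many iterations.

Section 2 recalls the methods and defines the example. Section 3 proves convergence to the saddle. Section 4 shows that, for small steps, the trap disappears if SMRMIL is replaced by SRMIL or if the dependence on $u$ is convex. Section 5 concludes.

## 2. Motivation and algorithms

The parameters of [3, 4] are

$$\beta_k^{\rm RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{\rm MRMIL}=\frac{g_k^T(g_k-g_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}.\tag{2.1}$$

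SRMIL uses the first and SMRMIL the second. Both take

$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\tag{2.2}$$

which gives

$$g_k^Td_k=-\|g_k\|^2.\tag{2.3}$$

The Armijo condition is

$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^Td_k.\tag{2.4}$$

We allow any first trial step $\alpha$. The Armijo algorithm of [2], run with zero tolerance, is the case $\alpha=1$.

**Algorithm 1** (SRMIL and SMRMIL with first trial step $\alpha$)

- Step 0. Choose $x_1$, $\alpha>0$ and $\rho,\delta\in(0,1)$. Put $d_1=-g_1$ and $k=1$. Stop if $g_1=0$.
- Step 1. Let $\alpha_k$ be the largest of $\alpha,\alpha\delta,\alpha\delta^2,\dots$ that satisfies (2.4).
- Step 2. Put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.
- Step 3. Form $d_{k+1}$ from (1.2), (2.1) and (2.2). Increase $k$ by one and go to Step 1.

The following informal calculation motivates the example and is not used in the proofs. Take $f=h(u)-\mu v^2/2$ and a constant step $\alpha$. On the axis $v=0$ we have $d_k=-g_k$ and $g_k=r_kg_{k-1}$, with $1-r_k\approx\alpha h''(u_k)$. For SMRMIL this gives $\beta_k=r_k^2$ and $\theta_k=1-r_k$. To first order, a displacement from the axis therefore obeys

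$$v_{k+1}-v_k=r_k^2(v_k-v_{k-1})+\alpha\mu(1-r_k)v_k .$$

On the time scale $\alpha k$, this describes a particle driven by the force $\mu h''v$, whatever the value of $\alpha$. If the sign of $h''$ alternates at a suitable frequency, the force is restoring on average. For SRMIL one finds $\beta_k=r_k(r_k-1)\approx0$ and $\theta_k=2-r_k\approx1$, so the effect is absent.

Accordingly, for an integer $q\ge1$ and parameters $b,\mu>0$, we define

$$f(u,v)=h(u)+\frac\mu4\left(\|v\|^2-1\right)^2,\tag{2.5}$$

$$h(u)=\frac{u^{2q+2}}{q(2q+2)}+\frac{b}{\mu q^2}\,u^{4q+2}\cos(u^{-q}),\qquad h(0)=0.\tag{2.6}$$

The function in the introduction is the case $q=1$.

## 3. Convergence analysis

The convergence theorem of [2] uses two assumptions.

(A1) The level set $\{x:f(x)\le f(x_1)\}$ is bounded.

(A2) The gradient is Lipschitz continuous near this level set.

**Lemma 3.1.** *The function (2.5)–(2.6) is coercive and has a locally Lipschitz Hessian, so (A1) and (A2) hold for every $x_1$. For $q\ge2$ it is locally of class $C^{3,s}$ with $s=(q-1)/(q+1)$. Moreover, $g(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(0,-\mu I)$.*

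*Proof.* Coercivity holds because $\cos(u^{-q})>0$ for $|u|\ge1$. As $u\to0$, the $j$th derivative of $u^{4q+2}\cos(u^{-q})$ is $O(|u|^{4q+2-j(q+1)})$. For $j=2,3,4$ the exponents are $2q$, $q-1$ and $-2$. Hence $h'(0)=h''(0)=0$, $h''$ is locally Lipschitz, and $h\in C^3$ if $q\ge2$.

For the Hölder estimate on $h'''$, let $0\le u'<u$ be small. Use the bound for $j=3$ when $u-u'\ge u^{q+1}$, and the bound for $j=4$ otherwise. Both give $O((u-u')^s)$. Since $h$ is even, this suffices. □

For a function of the form (2.5), all $v_k$ and all $v$-components of $d_k$ lie on one line through the origin. We may therefore treat $v$ as a scalar in the proofs.

We now rescale the state $(x,d)$. For small $u>0$, put

$$\varepsilon=u^q,\qquad \phi=\varepsilon^{-1}\bmod 2\pi,\qquad m=2+\frac1q .$$

Then

$$X:=h'(u)=\frac{\varepsilon^m}{q}\,W>0,\qquad W=1+\frac b\mu\left(\varepsilon\sin\phi+2m\varepsilon^2\cos\phi\right).\tag{3.1}$$

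Write $-g=X(-1,p)$ and $d=X(-a,e)$. Thus $Xp=\mu v(1-v^2)$, and (2.3) says that $a=1+p^2-pe$. Define $P$ and $Q$ by

$$p=\sqrt{\frac\alpha\mu}\;\varepsilon P,\qquad e=\sqrt{\frac\alpha\mu}\;\frac{\varepsilon^2Q}{\mu}.\tag{3.2}$$

The rescaled state is $z=(P,Q,\phi)\in M:=\mathbb R^2\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\Phi^t$ be the local flow of

$$F(z)=\left(Q,\ \Lambda(\phi)P+P^3,\ 1\right),\qquad \Lambda(\phi)=\mu m-b\cos\phi.\tag{3.3}$$

This field is divergence free and does not depend on $\alpha$. The next lemma compares one iteration with its flow. A subscript $+$ denotes the value after the iteration.

**Lemma 3.2.** *Fix $q,b,\mu,\alpha$ and a compact set $N\subset M$. Consider a state that satisfies (2.3), with $u>0$, $|v|\le1/2$ and $z\in N$. Uniformly as $\varepsilon\to0$, one SMRMIL iteration with step $\alpha$ satisfies $v,v_+=O(\varepsilon^3)$ and*

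$$\varepsilon_+=\varepsilon-\alpha\varepsilon^3+O(\varepsilon^4),\qquad z_+=\Phi^{\alpha\varepsilon}(z)+(\alpha\varepsilon)^2V(z)+O(\varepsilon^3).\tag{3.4}$$

*Here $V$ is a smooth vector field on $M$ with*

$$\alpha\operatorname{div}V=3+\frac b\mu\cos\phi-\left(\frac3\mu+\alpha\right)P^2.\tag{3.5}$$

*Proof.* We begin with exact formulas. We have $u_+=u-\alpha Xa$ and $v_+=v+\alpha Xe$. With $r=X_+/X$, it follows that

$$p_+=\frac{p+\alpha\mu e\,(1-v^2-vv_+-v_+^2)}{r}.\tag{3.6}$$

By (2.1),

$$\beta_+=r\,\frac{r(1+p_+^2)-(1+pp_+)+(a+p_+e)}{a^2+e^2}.$$

The formula for $a$ gives

$$a+p_+e-1-pp_+=(p_+-p)(e-p),\qquad a^2+e^2=(1+p^2)\left(1+(e-p)^2\right).$$

Hence $\beta_+=r(1+p_+^2)B$, and the $v$-component of (1.2) becomes

$$e_+=Be+(1-aB)p_+,\qquad B=\frac{r+(p_+-p)(e-p)/(1+p_+^2)}{(1+p^2)\left(1+(e-p)^2\right)}.\tag{3.7}$$

We now expand these formulas. On $N$ we have $p=O(\varepsilon)$, $e=O(\varepsilon^2)$ and $a=1+O(\varepsilon^2)$. Since $|v|\le 4X|p|/(3\mu)$, both $v$ and $v_+$ are $O(\varepsilon^3)$. From $u_+=u(1-\alpha a\varepsilon^2W/q)$ we get

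$$\frac{\varepsilon_+}{\varepsilon}=1-\alpha\varepsilon^2-\frac{\alpha b}\mu\varepsilon^3\sin\phi+O(\varepsilon^4),\qquad \phi_+=\phi+\alpha\varepsilon+\frac{\alpha b}\mu\varepsilon^2\sin\phi+O(\varepsilon^3).\tag{3.8}$$

Substitution in $r=(\varepsilon_+/\varepsilon)^mW_+/W$ yields

$$1-r=\frac\alpha\mu\varepsilon^2\left(\Lambda(\phi)+\varepsilon R(\phi)\right)+O(\varepsilon^4).$$

Here $R$ is a trigonometric polynomial. It does not involve $P$ or $Q$, because the explicit terms of (3.8) do not, and its form will not matter.

By (3.6), $p_+-p=\alpha\mu e+O(\varepsilon^3)$. Therefore

$$B=r-2p^2+(2-\alpha\mu)pe+O(\varepsilon^4),\qquad aB=r-p^2+(1-\alpha\mu)pe+O(\varepsilon^4).$$

In the variables (3.2), these read

$$B=1-\frac\alpha\mu\varepsilon^2(\Lambda+2P^2)+O(\varepsilon^3),$$

$$1-aB=\frac\alpha\mu\varepsilon^2\left[\Lambda+P^2+\varepsilon R+\varepsilon\left(\alpha-\frac1\mu\right)PQ\right]+O(\varepsilon^4).$$

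Equations (3.6) and (3.7) become

$$P_+=\frac{\varepsilon}{\varepsilon_+}\,\frac{P+\alpha\varepsilon Q}{r}+O(\varepsilon^3),\qquad Q_+=\frac{\varepsilon^2}{\varepsilon_+^2}\left[BQ+\frac\mu\varepsilon(1-aB)(P+\alpha\varepsilon Q)\right]+O(\varepsilon^3).$$

Collecting terms gives $z_+=z+\alpha\varepsilon F+\alpha\varepsilon^2F_1+O(\varepsilon^3)$, where

$$F_1=\left(\Big(1+\frac\Lambda\mu\Big)P,\ \ \Big[2-\frac{\Lambda+3P^2}{\mu}+\alpha(\Lambda+2P^2)\Big]Q+RP,\ \ \frac b\mu\sin\phi\right).$$

On the other hand, $\Phi^t(z)=z+tF+\frac12t^2F_2+O(t^3)$, with

$$F_2=\left(\Lambda P+P^3,\ (\Lambda+3P^2)Q+\Lambda'P,\ 0\right).$$

Thus (3.4) holds with $V=F_1/\alpha-F_2/2$. Finally,

$$\operatorname{div}F_1=3-\frac{3P^2}\mu+\alpha(\Lambda+2P^2)+\frac b\mu\cos\phi,\qquad \operatorname{div}F_2=2(\Lambda+3P^2),$$

which gives (3.5). □

The constant $3$ in (3.5) is an expansion caused by the shrinking scale $\varepsilon$, while the term in $P^2$ is a damping. We need an invariant region of $F$ on which the damping dominates. It is supplied by the following form of Moser's theorem [14, §§32–34].

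**Twist theorem.** *Let $T_\mu$ be area-preserving maps near $0\in\mathbb C$ that fix $0$ and are real analytic jointly in the point and in $\mu$. Suppose that*

$$T_0(\zeta)=e^{i\omega}\left(\zeta+i\gamma\zeta|\zeta|^2+c_1\zeta^3+c_2\zeta\bar\zeta^2+c_3\bar\zeta^3\right)+O(|\zeta|^4),$$

*with $0<|\omega|<\pi/2$ and $\gamma\in\mathbb R\setminus\{0\}$. Then every neighborhood of $0$ contains a compact annulus around $0$ with the following property. For all sufficiently small $|\mu|$, the annulus contains a $T_\mu$-invariant analytic Jordan curve surrounding $0$, on which $T_\mu$ is analytically conjugate to an irrational rotation.*

The uniformity in $\mu$ comes with the standard proof, which applies the small-twist theorem on one annulus in the Birkhoff coordinates of $T_0$. That theorem requires the curve intersection property and a strict bound on the perturbation in a complex neighborhood of the annulus. The first holds because $T_\mu$ preserves area and fixes $0$. The second persists for small $\mu$.

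**Lemma 3.3.** *Fix $q\ge1$. For every sufficiently small $b>0$ there are $r_0,\mu_0>0$ such that, for $0<\mu<\mu_0$, the flow of $F$ has an invariant compact solid torus $D\subset M$ with the following properties.*

*(i) The interior of $D$ contains $K=[-r_0,r_0]^2\times\mathbb T$.*

*(ii) The boundary $\Sigma$ of $D$ is smooth. The flow on $\Sigma$ has a unique invariant probability measure, and this measure has a smooth positive density.*

*(iii) $\int_D\operatorname{div}V\,dz<0$ for every $\alpha>0$.*

*Proof.* Let $T_\mu$ be the period map, from time $0$ to time $2\pi$, of

$$P''=(\mu m-b\cos t)P+P^3.$$

It preserves area, fixes the origin and is analytic in $(P,Q,\mu)$.

For $\mu=0$, the linearized equation is $P''=-b\cos t\,P$. Let $P_{\rm I}$ and $P_{\rm II}$ be its solutions with initial data $(1,0)$ and $(0,1)$. Then

$$P_{\rm I}=1+b(\cos t-1)+O(b^2),\qquad P_{\rm II}=t+b(t\cos t-2\sin t+t)+O(b^2).$$

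One more integration shows that $P_{\rm I}(2\pi)$ and $P_{\rm II}'(2\pi)$ both equal $1-\pi^2b^2+O(b^3)$. For small $b>0$ the trace of the monodromy matrix therefore lies in $(0,2)$. The multipliers are then $e^{\pm i\omega}$ with $0<|\omega|<\pi/2$.

Choose the sign of $\omega$ and a complex solution $\Psi$ of the linearized equation so that $\Psi(t+2\pi)=e^{i\omega}\Psi(t)$ and $\bar\Psi\Psi'-\Psi\bar\Psi'=i$. The substitution $P=\zeta\Psi+\bar\zeta\bar\Psi$, $Q=\zeta\Psi'+\bar\zeta\bar\Psi'$ turns the nonlinear equation into $\zeta'=-i\bar\Psi P^3$. Hence

$$T_0(\zeta)=e^{i\omega}\left(\zeta-i\int_0^{2\pi}\bar\Psi\,(\zeta\Psi+\bar\zeta\bar\Psi)^3\,dt\right)+O(|\zeta|^5).$$

The twist theorem applies with $\gamma=-3\int_0^{2\pi}|\Psi|^4\,dt\ne0$.

Let $D$ be the set swept out in one period by the closed disc that the invariant curve bounds. The flow on $\Sigma$ is smoothly conjugate to the suspension of an irrational rotation, which proves (ii).

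The curve lies in a small annulus that is independent of $\mu$. For $0\le t\le2\pi$, the time-$t$ maps of the equation fix the origin and are uniformly bi-Lipschitz near it. So (i) holds with $r_0$ independent of $\mu$, and we may assume $D\subset\{P^2+Q^2\le1\}$.

All sections $\phi=\text{const}$ of $D$ have the same area, so $\int_D\cos\phi\,dz=0$. Since $D$ has volume at most $2\pi^2$, (3.5) gives

$$\alpha\int_D\operatorname{div}V\,dz\le6\pi^2-\frac3\mu\int_KP^2\,dz.$$

The right side is independent of $\alpha$ and is negative for small $\mu$. This proves (iii). □

The next lemma turns this average contraction into confinement of individual orbits.

**Lemma 3.4.** *Fix $\alpha>0$ and let $D$ and $K$ be as in Lemma 3.3. Let $N$ be a compact neighborhood of $D$ and let $C>0$. There is $\tau_0>0$ with the following property. If $z_1\in K$, $0<\tau_1\le\tau_0$, and*

$$\|z_{k+1}-\Phi^{\tau_k}(z_k)-\tau_k^2V(z_k)\|\le C\tau_k^3,\qquad 0\le\tau_k-\tau_{k+1}\le C\tau_k^3\tag{3.9}$$

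*for $k=1,\dots,j$, then $z_1,\dots,z_{j+1}\in N$.*

*Proof.* Let $w\,dS$ be the invariant probability measure on $\Sigma$. Choose a smooth function $E$ on $M$ that is negative inside $D$, positive outside $D$, bounded away from zero outside $N$, and satisfies $\|\nabla E\|=1/w$ on $\Sigma$. Since $F$ is tangent to $\Sigma$, we can write $F\cdot\nabla E=cE$ with $c$ smooth. Thus

$$E(\Phi^t(z))=E(z)\exp\int_0^tc(\Phi^{t'}(z))\,dt'.\tag{3.10}$$

At points of $\Sigma$, the volume form is the product of $dE$ and $w\,dS$. The flow preserves both the volume form and $w\,dS$, so the exponential in (3.10) equals $1$ on $\Sigma$. Hence $c=0$ on $\Sigma$.

Put $J=V\cdot\nabla E$. By the divergence theorem,

$$\int_\Sigma Jw\,dS=\int_D\operatorname{div}V\,dz<0.$$

Because the invariant measure is unique, the time averages of $J$ converge to this number uniformly on $\Sigma$. So there are $T,c_0>0$ with $T^{-1}\int_0^TJ\circ\Phi^t\,dt\le-c_0$ on $\Sigma$. Define

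$$\chi=\int_0^T\left(1-\frac tT\right)J\circ\Phi^t\,dt\quad\text{on }\Sigma,$$

and extend $\chi$ smoothly with compact support. Integration by parts gives

$$J+F\cdot\nabla\chi=\frac1T\int_0^TJ\circ\Phi^t\,dt\le-c_0\quad\text{on }\Sigma.\tag{3.11}$$

Take $C\tau_0^2<1$, so that all $\tau_k$ are positive. We claim that, if $\tau_0$ is small enough,

$$U_k:=E(z_k)+\tau_k\chi(z_k)\le0\qquad(1\le k\le j+1).$$

This inequality implies $z_k\in N$. It holds for $k=1$ because $\max_KE<0$. Assume it for some $k\le j$, and put $C_1=2\max|\chi|+2$.

**Case I:** $E(z_k)\ge-C_1\tau_k$. Then $|E(z_k)|\le C_1\tau_k$, so $z_k$ is within $O(\tau_k)$ of $\Sigma$. Since $c$ vanishes on $\Sigma$, (3.10) gives $E(\Phi^{\tau_k}(z_k))=E(z_k)+O(\tau_k^3)$. By (3.9) and (3.11),

$$U_{k+1}-U_k=\tau_k^2\,(J+F\cdot\nabla\chi)(z_k)+O(\tau_k^3)\le-c_0\tau_k^2+O(\tau_k^3)\le0.$$

**Case II:** $E(z_k)<-C_1\tau_k$. Since $c$ is bounded on $D$, (3.10) gives $E(\Phi^{\tau_k}(z_k))\le-C_1\tau_k/2$. Therefore

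$$U_{k+1}\le-\tfrac12C_1\tau_k+\tau_k\max|\chi|+O(\tau_k^2)=-\tau_k+O(\tau_k^2)\le0.$$

The implied constants do not depend on $k$ or $j$, so the claim follows by induction. □

We can now prove the main result. The function is fixed before the step size is chosen.

**Theorem 3.1.** *Let $n\ge2$ and $q\ge1$. For every sufficiently small $b>0$ there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, the function (2.5)–(2.6) has the following property.*

*For every $\alpha>0$ and $\rho\in(0,1)$ there is $\eta>0$ such that SMRMIL with constant step $\alpha$ converges to the strict saddle at the origin from every point of the open set*

$$\mathcal C=\left\{(u,v):\ 0<u<\eta,\ \ \|v\|<\sqrt\alpha\,u^{4q+1}\right\}.$$

*Every step satisfies (2.4), so Algorithm 1 produces the same sequence for every $\delta\in(0,1)$. Moreover,*

$$u_k\sim(2\alpha k)^{-1/(2q)},\qquad \|v_k\|=O(k^{-3/2}),\qquad \frac{\|d_k+g_k\|}{\|g_k\|}=O(k^{-1/2}).$$

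*Proof.* Take $b,r_0,\mu_0$ from Lemma 3.3, and reduce $\mu_0$ so that $2q\mu_0^{5/2}\le r_0$. Fix $\mu<\mu_0$, a compact neighborhood $N$ of $D$, and $\alpha>0$. Put $\tau_k=\alpha\varepsilon_k$.

By Lemma 3.2 there are $C,\varepsilon_0>0$ such that the conditions

$$u_k>0,\qquad \varepsilon_k\le\varepsilon_0,\qquad |v_k|\le\tfrac12,\qquad z_k\in N\tag{3.12}$$

imply (3.9), $u_k/2\le u_{k+1}<u_k$ and $|v_{k+1}|\le1/2$. We may also assume that $1/2\le W\le2$ for $\varepsilon\le\varepsilon_0$. Take $\tau_0$ from Lemma 3.4, and choose $\eta$ with $\eta^q\le\min\{\varepsilon_0,\tau_0/\alpha,\mu\}$ and $\sqrt\alpha\,\eta^{4q+1}\le1/2$.

Let $x_1\in\mathcal C$. Since $d_1=-g_1$, we have $e_1=p_1$. By (3.1),

$$|p_1|\le\frac{\mu|v_1|}{X_1}\le2q\mu\sqrt\alpha\,\varepsilon_1^2.$$

Then (3.2) gives $|Q_1|\le2q\mu^{5/2}\le r_0$ and $|P_1|=\varepsilon_1|Q_1|/\mu\le r_0$. Hence $z_1\in K$.

If (3.12) holds for all $k\le j$, then so does (3.9), and Lemma 3.4 gives $z_{j+1}\in N$. By induction, (3.12) holds for every $k$.

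From (3.4),

$$\varepsilon_{k+1}^{-2}=\varepsilon_k^{-2}+2\alpha+O(\varepsilon_k).$$

For small $\eta$ this gives $\varepsilon_k\sim(2\alpha k)^{-1/2}$. Lemma 3.2 gives $v_k=O(\varepsilon_k^3)$, so $x_k\to0$. Since $a-1=p(p-e)$, we also have $\|d_k+g_k\|/\|g_k\|=|e_k-p_k|=O(\varepsilon_k)$.

It remains to check (2.4). On the segment from $x_k$ to $x_{k+1}$, the function $f$ is concave in $v$, and $h''=O(\varepsilon_k^2)$. Also $\|d_k\|^2=(1+O(\varepsilon_k^2))\|g_k\|^2$. Taylor's formula and (2.3) yield

$$f(x_{k+1})\le f(x_k)-\alpha\left(1-O(\varepsilon_k^2)\right)\|g_k\|^2.$$

As $\varepsilon_k\le\eta^q$, a final reduction of $\eta$ gives (2.4) for every $k$. □

The last estimate of the theorem shows that the trapped directions become asymptotically equal to the negative gradient. If the method is stopped at a positive tolerance, the objective can also be made infinitely differentiable.

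**Corollary 3.1.** *In the setting of Theorem 3.1, let $q\ge2$ and fix a closed ball $\mathcal B\subset\mathcal C$. For every tolerance $\mathrm{tol}>0$ there is a coercive $C^\infty$ function $\tilde f$, with $\tilde f-f$ arbitrarily small in the $C^3$ norm, that has the following property. Started anywhere in $\mathcal B$ and stopped when $\|g_k\|\le\mathrm{tol}$, SMRMIL returns a point where $\nabla^2\tilde f$ has an eigenvalue at most $-\mu/4$.*

*Proof.* Multiply the oscillating term in (2.6) by $\psi(u/\xi)$, where $\psi$ is smooth, vanishes near $0$ and equals $1$ outside $[-1,1]$. This changes $f$ by $O(\xi^{q-1})$ in the $C^3$ norm.

Along the sequences of Theorem 3.1 we have $u_{k+1}\ge u_k/2$ and $\|g_k\|=O(u_k^{2q+1})$, uniformly in $x_1$. For small $\xi$, the method therefore stops before it meets the modified region. At the returned point $\|v\|\le1/2$, and the Hessian has the eigenvalue $\mu(3\|v\|^2-1)\le-\mu/4$. □

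## 4. Comparison of the two methods

The two parameters in (2.1) differ by one term, and [2] proves the same theorem for both. The next result shows that the small-step trap needs both that term and the sign changes of $h''$.

**Proposition 4.1.** *Let $f$ have the form (2.5) with any $h\in C^2(\mathbb R)$, and let $0<\|v_1\|<1$. Suppose that the iterates lie in a convex set on which $\|\nabla^2f\|\le L$, and that $0<\alpha_kL\le1/8$ for all $k$.*

*(i) For SRMIL, $\|v_k\|$ is strictly increasing. In particular, the iterates do not converge to the origin.*

*(ii) For SMRMIL, if $h''\ge0$ on that set, then $\|v_k\|$ is nondecreasing up to the first index, if any, at which $\|v_k\|\ge1$.*

For Algorithm 1 with a coercive $f$, one may take the convex hull of the initial level set. The condition on the steps then holds for all small $\alpha$.

*Proof.* We take $v$ scalar, with $0<v_1<1$. Let $H_k$ be the mean Hessian on the segment from $x_k$ to $x_{k+1}$. Then $g_{k+1}-g_k=\alpha_kH_kd_k$, and

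$$I-\alpha_kH_k=\operatorname{diag}(1-\lambda_k,\,1+\kappa_k),\qquad |\lambda_k|,|\kappa_k|\le\tfrac18.$$

**Case I (SRMIL).** By (2.3), $\|g_k\|\le\|d_k\|$. Hence (2.1) and (2.2) give

$$|\beta_{k+1}|\le\frac{\|g_{k+1}\|}{8\|d_k\|}\le\frac9{64},\qquad |\theta_{k+1}-1|\le\frac18.$$

Put $Y_k=\mu v_k(1-v_k^2)$ and write the $v$-component of $d_k$ as $t_kY_k$. Then $Y_1>0$, $t_1=1$ and

$$Y_{k+1}=(1+\kappa_kt_k)Y_k,\qquad t_{k+1}=\theta_{k+1}+\frac{\beta_{k+1}t_k}{1+\kappa_kt_k}.$$

If $Y_k>0$ and $|t_k-1|\le1/2$, then $Y_{k+1}>0$ and $|t_{k+1}-1|\le\frac18+\frac9{64}\cdot\frac{24}{13}<\frac12$. By induction, $v_{k+1}-v_k=\alpha_kt_kY_k>0$ for all $k$.

**Case II (SMRMIL).** Let $\varphi$ and $\vartheta$ be the polar angles of $d_k$ and $-g_{k+1}$. By (2.1), $\beta_{k+1}=S\|g_{k+1}\|/\|d_k\|$, where

$$S=(1-\lambda_k)\cos\varphi\cos\vartheta+(1+\kappa_k)\sin\varphi\sin\vartheta.$$

Consequently,

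$$\frac{d_{k+1}}{\|g_{k+1}\|}=(\cos\vartheta,\sin\vartheta)+S\sin(\varphi-\vartheta)\,(-\sin\vartheta,\cos\vartheta).\tag{4.1}$$

Since $|S-\cos(\varphi-\vartheta)|\le1/8$, (4.1) shows that $\|d_k+g_k\|\le\frac58\|g_k\|$ for every $k$. It follows that

$$\|g_{k+1}\|\ge\|g_k\|-\tfrac18\|d_k\|\ge\tfrac{51}{64}\|g_k\|\ge\|d_k+g_k\|.$$

By (2.1), this gives $\beta_{k+1}\ge0$, so $S\ge0$.

Suppose that $0<v_k\le v_{k+1}<1$. Then $\varphi,\vartheta\in[0,\pi]$. After reflecting the first coordinate if necessary, we may assume $\vartheta\le\pi/2$. If $\varphi\ge\vartheta$, the second component of (4.1) is nonnegative. If $\varphi<\vartheta$, then $\lambda_k\ge0$ gives

$$S\cos\vartheta\le\left(1+\tfrac18\sin^2\vartheta\right)\cos\vartheta\le1,$$

so that component is at least $\sin\vartheta-\sin(\vartheta-\varphi)\ge0$. In both cases $v_{k+2}\ge v_{k+1}$. Since $v_2>v_1$, induction completes the proof. □

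## 5. Conclusions

The convergence theorem for SMRMIL with the Armijo search cannot be strengthened to almost sure avoidance of strict saddles. This remains true if the Hessian is required to be locally Lipschitz and the first trial step is small or generic, because one function defeats every such step. With small steps SRMIL escapes from that saddle, so the two methods differ in a way that first-order convergence theory does not detect.

The result has limitations. The saddle has a singular Hessian, the attracted set depends on the step size, and the admissible values of $b$ and $\mu$ are not computed. The Wolfe line search is not covered. The functions of Theorem 3.1 reach every Hölder class below $C^4$ but are not $C^4$. We do not know whether a single $C^4$ function can trap SMRMIL at every step size.

## References

1. E. G. Birgin, J. M. Martínez, A spectral conjugate gradient method for unconstrained optimization, *Appl. Math. Optim.*, **43** (2001), 117–128.
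2. Y. Cai, H. Yue, C. Mo, Applications of two sufficient descent spectral conjugate gradient methods in image denoising, *AIMS Math.*, **11** (2026), 8635–8654.
3. M. Rivaie, M. Mamat, L. W. June, M. Ismail, A new class of nonlinear conjugate gradient coefficients with global convergence properties, *Appl. Math. Comput.*, **218** (2012), 11323–11332.
4. M. Rivaie, M. Mamat, A. Abashar, A new class of nonlinear conjugate gradient coefficients with exact and inexact line searches, *Appl. Math. Comput.*, **268** (2015), 1152–1163.
5. L. Zhang, W. J. Zhou, D. H. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, *Numer. Math.*, **104** (2006), 561–572.
6. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.*, **176** (2019), 311–337.
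7. M. O'Neill, S. J. Wright, Behavior of accelerated gradient methods near critical points of nonconvex functions, *Math. Program.*, **176** (2019), 403–427.
8. A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.
9. H. Schaeffer, S. G. McCalla, Extending the step-size restriction for gradient descent to avoid strict saddle points, *SIAM J. Math. Data Sci.*, **2** (2020), 1181–1197.
10. D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, *Found. Comput. Math.*, **22** (2022), 561–606.
11. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, In: *Numerical analysis*, Lecture Notes in Math. 1066, Berlin: Springer, 1984, 122–141.
12. A. Stephenson, On induced stability, *Philos. Mag.*, **15** (1908), 233–236.
13. P. L. Kapitza, Dynamic stability of a pendulum with an oscillating point of suspension (in Russian), *Zh. Eksp. Teor. Fiz.*, **21** (1951), 588–597.
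14. C. L. Siegel, J. K. Moser, *Lectures on celestial mechanics*, Berlin: Springer, 1971.
15. R. Ortega, The twist coefficient of periodic solutions of a time-dependent Newton's equation, *J. Dyn. Differ. Equ.*, **4** (1992), 651–665.
16. J. A. Sanders, F. Verhulst, J. Murdock, *Averaging methods in nonlinear dynamical systems*, 2nd ed., New York: Springer, 2007.
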